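# The pooling depth of finite-state equivariant autoregressive networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bloem-Reddy and Teh showed that a permutation-equivariant conditional distribution with conditionally independent outputs is represented by a single stochastic pooling module. We study how many modules are needed when the outputs are dependent and each module pools few bits. Consider a bidirectional recurrent network with $s$ bits of state that samples $n$ outputs from a finite alphabet and feeds them back. Assume that it has no other noise, and that its backward state does not affect which outputs are possible (as with softmax outputs). If its output distribution is exactly equivariant, then $O(\sqrt s\,\log(ns/\varepsilon)\log(1/\varepsilon))$ layers reproduce that distribution to total variation error $\varepsilon$ at every input. Each layer pools $\mathrm{poly}(s,\log n,1/\varepsilon)$ bits with a commutative and associative operation. Conversely, for $n\ge\sqrt s$, some such networks require $c\sqrt s/\log^2(nB)-2$ layers of $B$ bits each. The exponent $1/2$ is therefore optimal.

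---

Let $\mathbf X_n$ be an exchangeable sequence, and let $\mathbf Y_n$ be an output whose conditional distribution is permutation-equivariant. Bloem-Reddy and Teh [4] proved that if the $Y_i$ are conditionally independent, then each is a function of $X_i$, of its own noise variable, and of the empirical measure of $\mathbf X_n$. They proposed stacks of such modules, a stochastic version of Deep Sets [16], as the general form of a network that is symmetric in distribution.

Their theorem excludes dependent outputs. It also says nothing about size, since the empirical measure is as large as the input. Later representations [5, 12] allow dependence, but do not bound the size either. Yet a small network can be symmetric in distribution without resembling a stack of modules. Urn schemes and exchangeable recurrent models [10] generate one output at a time, and their symmetry appears only in the joint law. This suggests the question,

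*If a small sequential network is equivariant in distribution, how many small pooling modules does it take to replace it?*

For the autoregressive networks of Definition 1, with $s$ bits of state, the worst-case answer is $\sqrt s$, up to logarithmic factors. The upper bound depends only logarithmically on the sequence length. For this class, distributional symmetry alone thus forces an efficient architecture of the kind proposed in [4]. The lower bound shows that no bounded number of small modules is enough, whereas two suffice under conditional independence.

The closest earlier result is due to Feldman et al. [8]. They simulate any deterministic streaming algorithm for a symmetric function by one round of aggregation, with messages of comparable size. Their randomized version assumes symmetry for every fixed value of the noise. They also give one-round separations for private coins, promise problems and relations. Here symmetry holds only in distribution, and the number of rounds becomes the issue.

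The upper bound also builds on parallel sampling. Anari et al. [1] use speculative rejection of whole blocks to sample exactly in $\tilde O(\sqrt n)$ expected rounds from an oracle for conditional marginals. Schedules without rejection are analysed in [6, 11], and the step counts in [6] are linear in a measure of total dependence. We adopt block speculation, but carry it out through small pooled summaries. Our lower bound involves no oracle: it holds for pooling networks designed with full knowledge of the target.

Section 1 defines the two classes of network, and Section 2 states the results. Appendix A contains the proofs.

## 1 Preliminaries

Fix $n\ge2$, a standard Borel space $\mathcal X$, and a finite set $\mathcal Y$. A kernel $P$ from $\mathcal X^n$ to $\mathcal Y^n$ is **$\mathbb S_n$-equivariant** if

$$P(\pi\cdot\mathbf y\mid\pi\cdot\mathbf x)=P(\mathbf y\mid\mathbf x)\qquad\text{for every }\mathbf x,\ \mathbf y\text{ and }\pi\in\mathbb S_n. \tag{1}$$

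Logarithms are natural unless marked, and $C,c$ denote positive absolute constants. In particular, they do not depend on $\mathcal X$ or $\mathcal Y$.

**Definition 1.** An **autoregressive network with $s\ge1$ bits of state** has backward states $g_t$ and forward states $h_t$, in a set of size at most $2^s$. Starting from fixed $g_{n+1}$ and $h_0$, it computes

$$g_t=\overleftarrow u_t(g_{t+1},x_t),\qquad Y_t\sim p_t(\,\cdot\mid x_t,h_{t-1},g_{t+1}),\qquad h_t=\overrightarrow u_t(h_{t-1},x_t,Y_t). \tag{2}$$

The maps and kernels are measurable, and the support of $p_t(\cdot\mid x,h,g)$ does not depend on $g$. The network is **causal** if every $p_t$ ignores $g$.

The support condition holds for softmax outputs and for all causal networks. Every strictly positive kernel on finite alphabets has the form (2) for some $s$. No symmetry is imposed on the states or on the updates.

**Definition 2.** A **pooling network of depth $L$ and width $B$** has commutative monoids $(\mathcal M_l,\oplus)$, $l\le L$, each with at most $2^B$ elements. It computes

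$$Z_l=\bigoplus_{i=1}^n\phi_l(\eta,\eta_i,x_i,Z_1,\dots,Z_{l-1})\in\mathcal M_l,\qquad Y_i=f(\eta,\eta_i,x_i,Z_1,\dots,Z_L), \tag{3}$$

where $\phi_l$ and $f$ are measurable, and $\eta,\eta_1,\dots,\eta_n$ are i.i.d. $\mathrm{Unif}[0,1]$, independent of the input.

Finite-precision sums and coordinatewise maxima are examples of pooling operations. Each $Z_l$ is a function of the empirical measure of the preceding layer. So (3) is a stack of the modules of [4], with one shared noise variable added, and its kernel satisfies (1). Both definitions measure the information passed between elements. As in [4], the cost of evaluating the individual maps is not counted.

## 2 Main results

The first result converts distributional symmetry into an architecture.

**Theorem 3 (Pooled representation).** *Let $P$ be an $\mathbb S_n$-equivariant kernel generated by an autoregressive network with $s$ bits of state, as in Definition 1. For $0<\varepsilon\le1/2$, there is a pooling network with*

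$$L\le C\sqrt s\,\log(ns/\varepsilon)\log(1/\varepsilon),\qquad B\le C\,(s\,\varepsilon^{-1}\log n)^C,$$

*whose kernel $Q$ satisfies $d_{\rm TV}\big(P(\cdot\mid\mathbf x),Q(\cdot\mid\mathbf x)\big)\le\varepsilon$ for every $\mathbf x$. If the outputs of $P$ are conditionally independent at every input, one can take $L=2$.*

The error refers to the joint law of all $n$ outputs. The second result shows that the square root is necessary, even for causal networks and i.i.d. inputs.

**Theorem 4 (Necessary depth).** *Let $n\ge\ell\ge2$ and $B\ge1$. There are finite sets $\mathcal X,\mathcal Y$ and a causal autoregressive network with $s\le C\ell^2\log^4(nB)$ bits of state whose kernel $P$ is $\mathbb S_n$-equivariant and has the following property. If $X_1,\dots,X_n$ are i.i.d. uniform on $\mathcal X$, then the kernel $Q$ of every pooling network of width $B$ and depth at most $\ell-2$ satisfies*

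$$\mathbb E\,d_{\rm TV}\big(P(\cdot\mid\mathbf X_n),Q(\cdot\mid\mathbf X_n)\big)\ge0.99 .$$

Fix $\varepsilon$, let $\sqrt s\le n\le\mathrm{poly}(s)$, and let the width be a sufficiently large polynomial in $s$. The two theorems then determine the worst-case depth as $\sqrt s$, up to powers of $\log s$. Taking $\ell=n$ in Theorem 4 gives an exactly equivariant law that needs $n-1$ layers, essentially one for each element.

The obstruction persists when only an invariant output is wanted.

**Proposition 5 (Invariant outputs).** *For the network constructed in Theorem 4, the final state $h_n$ has a permutation-invariant conditional distribution given $\mathbf X_n$. Under the same bounds on width and depth, every output of the form $f(\eta,Z_1,\dots,Z_L)$ has expected total variation distance at least $0.99$ from that distribution.*

For deterministic invariant outputs, one round of aggregation suffices [8]. Proposition 5 therefore quantifies the observation in [4] that distributional invariance is weaker than functional invariance.

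### 2.1 How to turn an autoregressive network into a pooling network

The construction has three parts.

1. **Merge states.** Identifying histories that make the same predictions turns the forward and backward states into commutative monoids. They serve as finite substitutes for the empirical measure.
2. **Generate in random order.** At most $s$ bits of dependence cross any partition of the outputs. A random order can then be cut into about $\sqrt s$ batches whose internal dependence is bounded on average.
3. **Propose and correct.** The elements of a batch propose outputs independently. Pooled log-likelihood ratios determine how much of the batch to keep.

The monoids depend on the given network, and the pooling need not be an ordinary sum. In Theorem 4, each input element is a list much longer than $B$ bits. We leave open whether Theorem 3 extends to approximate equivariance, or to state updates that use noise not recorded in the outputs.

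## A Proofs of the main results

### A.1 Finite statistics in place of the empirical measure

The first tool is a probabilistic, bidirectional version of the replacement argument in [8].

**Proposition 6 (Predictive monoids).** *Let $P$ be as in Theorem 3. There are commutative monoids $\mathcal F,\mathcal G$ of size at most $(n+1)2^s+1$, measurable maps $\Phi:\mathcal X\times\mathcal Y\to\mathcal F$ and $\Psi:\mathcal X\to\mathcal G$, and a kernel $p$ with the following properties. Fix any input $\mathbf x$, and condition on an event $Y_A=y_A$ of positive probability.*

*(i) For $i\notin A$, the law of $Y_i$ is*

$$p\Big(\cdot\ \Big|\ x_i,\ \bigoplus_{k\in A}\Phi(x_k,y_k),\ \bigoplus_{k\notin A\cup\{i\}}\Psi(x_k)\Big).$$

*(ii) For every partition $(A',A'')$ of $[n]\setminus A$, we have $I(Y_{A'};Y_{A''})\le s$.*

*Proof.* Consider words whose letters are either *revealed*, of the form $(x,y)$, or *blank*, of the form $x$. A word is revealed or blank if all its letters are. Write $v^\circ$ for the word $v$ with its outputs erased. For a word $w$ of length $n$, let $P(w)$ be the probability of its recorded outputs given its inputs. By (1), $P(w)$ does not depend on the order of the letters. Below, every argument of $P$ has length $n$.

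Call blank words $v,v'$ of the same length at most $n$ equivalent if $P(wv)=P(wv')$ for all $w$. Put all longer blank words in one further class. Permuting a word preserves its class, and adjoining a blank word preserves equivalence. The classes therefore form a commutative monoid $\mathcal G$. Two words of the same length that produce the same backward state are equivalent, which gives the size bound.

For a revealed word $w$ of length at most $n$, the support condition implies that $P(wv)>0$ for all blank $v$ or for none. In the first case call $w$ *possible*. Call possible words $w,w'$ of the same length equivalent if

$$\frac{P(wv)}{P(wv^\circ)}=\frac{P(w'v)}{P(w'v^\circ)}\qquad\text{for all words }v. \tag{4}$$

Put all impossible or overlong revealed words in one further class, which is closed under extension. Again, permutations preserve classes.

Suppose that (4) holds and that $z$ is revealed, with $|wz|\le n$. Applying (4) to $zv^\circ$ shows that $wz$ is possible exactly when $w'z$ is. When both are possible, dividing (4) for $zv$ by (4) for $zv^\circ$ shows that they are equivalent. So the classes form a commutative monoid $\mathcal F$. The ratio in (4) depends on $w$ only through its length and forward state, which gives the size bound.

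Let $\Phi$ and $\Psi$ send letters to their classes. These classes are determined by one step of (2) and by whether the letter is possible, so the maps are measurable. The probability in (i) has the form $P(w\,(x_i,y)\,v)/P(w\,x_i\,v)$, with $w$ possible and $v$ blank. It depends on $w$ and $v$ only through their classes. Define $p$ by this ratio using fixed representatives, and as a fixed distribution where the ratio is undefined.

For (ii), use (1) to present the elements in the order $A,A',A''$. Then $Y_{A'}$ and $Y_{A''}$ are independent given the forward state after $A'$, whose entropy is at most $s\log2$. ∎

Part (i) requires each element to know a sum that omits its own term. A monoid need not have subtraction, so this takes an argument. The counting step resembles Clarkson's sampling lemma [7].

**Proposition 7 (Leave-one-out pooling).** *Suppose that element $i$ holds $z_i$ in a commutative monoid of size at most $2^\sigma$, and let $0<\gamma<1$. Two pooling layers of width $O(\sigma d^2/\gamma)$, where $d=\sigma+\log_2(4/\gamma)$, let every $i$ compute $\bigoplus_{k\ne i}z_k$. With probability at least $1-\gamma$, all the answers are correct.*

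*Proof.* Split the elements into $S_0,S_1$ by independent fair coins, and pool the two sums $C_0,C_1$. Say that $z$ divides $z'$ if $z'=z\oplus w$ for some $w$. If $i\in S_0$ and $C_1=z_i\oplus w$, then

$$\bigoplus_{k\ne i}z_k=\Big(\bigoplus_{k\in S_0\setminus\{i\}}z_k\Big)\oplus z_i\oplus w=C_0\oplus w,$$

which $i$ can compute. The same holds with the halves exchanged. Call $i$ *exceptional* if $z_i$ does not divide the sum of the other half.

For a fixed $z$, let $D(z)$ be the set of $i$ for which $z_i$ does not divide $z$. The event $C_1=z$ forces $S_1\cap D(z)=\emptyset$, so it has probability at most $2^{-|D(z)|}$. Summing over $z$ gives $\Pr(|D(C_1)|>d)\le2^{\sigma-d}=\gamma/4$, and likewise for $C_0$. Thus there are at most $2d$ exceptional elements, except with probability $\gamma/2$.

In the second layer, each exceptional element chooses one of $\lceil4d^2/\gamma\rceil$ buckets at random. All other elements use one extra bucket. Pool each bucket separately. Except with a further probability $\gamma/2$, each exceptional element is alone in its bucket, and it obtains its answer by adding the other buckets. ∎

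### A.2 Revealing the outputs in random order

The next estimate is a variant of the pinning lemma [13, 15]. Related entropy-curve calculations appear in [6, 11].

Let $(Y_i)_{i\in U}$ be a finite family of $\mathcal Y$-valued variables. Independently, draw i.i.d. times $\tau_i$ with distribution function $t(\theta)=1/(1+e^{-\theta})$. For an interval $I=(\theta,\theta']$, consider the conditional law of $(Y_i)_{\tau_i\in I}$ given all the times and $(Y_i)_{\tau_i\le\theta}$. Let $K(I)$ be its expected Kullback–Leibler divergence from the product of its marginals.

**Proposition 8.** *Suppose that $I(Y_A;Y_{U\setminus A})\le s$ for all $A\subseteq U$. For disjoint intervals $I_k$ of length at most $\delta\le1$, we have $\sum_kK(I_k)\le3\delta s$.*

*Proof.* Let $A_t$ contain each element independently with probability $t$, and let $H(t)$ be the average of the entropy $H(Y_A)$ over $A=A_t$. Differentiating this polynomial gives

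$$H'(t)=\sum_i\mathbb E\,H(Y_i\mid Y_{A_t\setminus\{i\}}),\qquad -H''(t)=\sum_{i\ne k}\mathbb E\,I(Y_i;Y_k\mid Y_{A_t\setminus\{i,k\}})\ge0 .$$

With $a=t(\theta)$ and $b=t(\theta')$, the chain rule and Taylor's formula give

$$K(I)=(b-a)H'(a)-H(b)+H(a)=\int_a^b(b-t)\,(-H''(t))\,dt .$$

We have $dt/d\theta=t(1-t)$, and the logarithm of this quantity is $1$-Lipschitz in $\theta$. Hence $b-a\le e\delta\,t(1-t)\le3\delta\min(t,1-t)$ for all $t\in[a,b]$. Therefore

$$\sum_kK(I_k)\le3\delta\int_0^1\min(t,1-t)\,(-H''(t))\,dt=3\delta\,\big(2H(\tfrac12)-H(1)\big).$$

The last bracket is the average of $I(Y_A;Y_{U\setminus A})$ over a uniformly random set $A$. ∎

### A.3 Stopped rejection sampling

Let $\kappa$ and $q$ be laws, with the same finite support, of a sequence $W_1,\dots,W_J$. Let $\lambda_j$ be functions of $W_{\le j}$ with $\lambda_0=0$ such that, on this support,

$$\Big|\lambda_j-\log\frac{\kappa(W_{\le j})}{q(W_{\le j})}\Big|\le\zeta\le1 .$$

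Let $\rho$ be the first $j$ with $\lambda_j>3$, or $J$ if there is none. A *trial* draws $j$ uniformly from $[J]$, draws $W_{<j}$ from $q$, and draws $W_j$ from $\kappa(\cdot\mid W_{<j})$. It is accepted with probability $\mathbf 1\{\rho=j\}\,e^{\lambda_{j-1}-3}$, which is at most $1$.

**Proposition 9.**

*(i) A trial is accepted with probability at least $e^{-4}/J$. Given acceptance, the law of $(j,W_{\le j})$ is within $2\zeta$ in total variation of the law of $(\rho,W_{\le\rho})$ under $\kappa$.*

*(ii) Every law $\mu$ satisfies $\mu(\rho<J)\le3\,\mathrm{KL}(\mu\|q)+3\,\mathrm{KL}(\mu\|\kappa)$.*

*Proof.* The probability of drawing and accepting $(j,w_{\le j})$ is within a factor $e^{\pm\zeta}$ of

$$J^{-1}e^{-3}\,\kappa(w_{\le j})\,\mathbf 1\{\rho=j\}.$$

These numbers sum to $J^{-1}e^{-3}$. After normalization, the accepted law is at least $e^{-2\zeta}$ times the stopped law at every point. This proves (i).

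Let $E=\{\rho<J\}$. On $E$ we have $q(W_{\le\rho})\le e^{-2}\kappa(W_{\le\rho})$, so $q(E)\le e^{-2}\kappa(E)$. For any law $\nu$,

$$\big|\sqrt{\mu(E)}-\sqrt{\nu(E)}\big|\le\|\sqrt\mu-\sqrt\nu\|_2\le\sqrt{\mathrm{KL}(\mu\|\nu)} .$$

Using this for $\nu=q$ and $\nu=\kappa$ gives

$$(1-e^{-1})\sqrt{\mu(E)}\le\sqrt{\mathrm{KL}(\mu\|q)}+e^{-1}\sqrt{\mathrm{KL}(\mu\|\kappa)} .$$

The Cauchy–Schwarz inequality now gives (ii). ∎

### A.4 Proof of Theorem 3

If the outputs are conditionally independent, apply Proposition 7 to $z_i=\Psi(x_i)$ with $\gamma=\varepsilon$. Then sample from Proposition 6(i) with $A=\emptyset$. This uses two layers.

In general the network runs $R=\lceil\log_2(2/\varepsilon)\rceil$ *epochs*, each of which fixes some of the outputs. Put

$$\gamma=\frac{\varepsilon}{16R},\qquad d=\Big\lceil\log_2\frac{\sqrt s}{\gamma^2}\Big\rceil,\qquad M=2\Big\lceil\sqrt s\,\log\frac n\gamma\Big\rceil,\qquad T=M2^d,$$

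$$L_0=\big\lceil4M+156(d+1)\sqrt s\,\big\rceil,\qquad\zeta=\gamma/L_0,\qquad\beta=\gamma^2/n .$$

Let $\bar p(\cdot\mid x)$ be the average of $p(\cdot\mid x,F,G)$ over $(F,G)\in\mathcal F\times\mathcal G$, and set $\tilde p=(1-\beta)p+\beta\bar p$. For a given $x$, all the distributions $\tilde p(\cdot\mid x,F,G)$ have the same support. Their ratios on it are at most $|\mathcal F||\mathcal G|/\beta$.

Fix $\mathbf x$, and consider an epoch that starts from fixed outputs of positive probability. Let $\mu$ be the conditional law of the remaining outputs.

**Step 1: blocks.** Each remaining element draws a fresh time $\tau_i$ as in Section A.2. Set $\theta_k=(k-T/2)\,2^{-d}/\sqrt s$. For $1\le k\le T$, block $k$ consists of the elements with $\tau_i\in(\theta_{k-1},\theta_k]$. The probability that some time is at most $\theta_0$ is at most $\gamma$. The same holds for a time above $\theta_T$.

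At *position* $k$, the fixed outputs are those from earlier epochs and those with $\tau_i\le\theta_k$. Let $F_k$ be the sum of $\Phi$ over the fixed elements, and let $G_{k,i}$ be the sum of $\Psi$ over the unfixed elements other than $i$. Write

$$p_{k,i}=\tilde p(\cdot\mid x_i,F_k,G_{k,i}).$$

By Proposition 6(i), the true conditional marginal of an unfixed $Y_i$ at position $k$ is at most $p_{k,i}/(1-\beta)$.

For $I=(\theta_k,\theta_{k'}]$, let $\tilde K(I)$ be the expected divergence of the true conditional law of its outputs from $\prod_{\tau_i\in I}p_{k,i}$. Each element adds at most $-\log(1-\beta)\le2\beta$ to $K(I)$. By Propositions 6(ii) and 8, disjoint grid intervals of length at most $\delta\le1$ satisfy

$$\sum\tilde K(I)\le3\delta s+2\gamma^2. \tag{5}$$

Given the times, define a law $\kappa$ on the outputs with $\tau_i\le\theta_T$. It draws those with $\tau_i\le\theta_0$ from $\mu$, and then draws each block $k+1$ from $\prod_i p_{k,i}$. The grid spacing is at most $\gamma^2/s$. So the chain rule, (5) and Pinsker's inequality give, on these outputs,

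$$\mathbb E\,\mathrm{KL}(\mu\|\kappa)\le5\gamma^2,\qquad\mathbb E\,d_{\rm TV}(\mu,\kappa)\le2\gamma . \tag{6}$$

**Step 2: attempts.** Let $J_k$ be the largest power of two that divides $k$ and is at most $2^d$. At position $k<T$, apply Section A.3 to the next $J_k$ blocks. The target is $\kappa$, conditioned on the past. The proposal $q$ is the product of $p_{k,i}$ over all elements of these blocks.

The log-likelihood ratio is a sum with one term per element. Define $\lambda_j$ by rounding each term to the nearest multiple of $\zeta/n$, and let $\rho_k$ be the resulting stopping index. An *attempt* moves from position $k$ to position $k+\rho_k$.

An *ideal epoch* draws the remaining outputs from $\mu$ and makes $L_0$ attempts along this sample, starting from position $0$ and halting if it reaches $T$. It keeps the outputs up to the position reached. Given the times, that position is a stopping time. Hence the outputs not kept still have their correct conditional law under $P$.

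**Step 3: an ideal epoch finishes with probability at least $1/2$.** Let $N$ be the number of attempts needed to reach $T$. Call an attempt *short* if $\rho_k<J_k$. At most $M$ attempts have $J_k=2^d$. Any other attempt that is not short ends at a position with a larger value of $J$. Such attempts therefore come in runs of length at most $d$, and each run immediately follows a short attempt. Thus

$$N\le M+(d+1)\sum_{k<T}\mathbf 1\{\rho_k<J_k\}.$$

For each $a\le d$, the intervals $(\theta_k,\theta_{k+J_k}]$ with $J_k=2^a$ are disjoint and have length $2^{a-d}/\sqrt s$. Apply Proposition 9(ii) to each interval, conditionally on the times and on the outputs up to position $k$. Bound the divergences from $q$ by (5), and those from $\kappa$ by (6) and the chain rule. This gives

$$\sum_{k<T}\Pr(\rho_k<J_k)\le3\sum_{a=0}^d\big(3\cdot2^{a-d}\sqrt s+7\gamma^2\big)\le18\sqrt s+21(d+1)\gamma^2\le39\sqrt s .$$

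So $\mathbb EN\le L_0/4$. By Markov's inequality, the ideal epoch fixes all remaining outputs with probability at least $3/4-\gamma\ge1/2$.

**Step 4: implementation.** The sums $G_{k,i}$ do not depend on the outputs generated in the epoch. Two initial layers compute all of them, by $T$ parallel copies of Proposition 7, each with failure probability $\gamma/T$. Elements that are not involved contribute the identity, and parallel poolings are combined in a product monoid.

All elements keep track of the position $k$ and of $F_k$. An attempt runs $\lceil e^42^d\log(1/\zeta)\rceil$ independent trials in parallel. Each trial takes its index $j$ from the shared noise and uses two layers.

1. Elements of blocks $k+1,\dots,k+j-1$ draw from $p_{k,i}$, and $\Phi$ is pooled block by block. This determines $F_{k+1},\dots,F_{k+j-1}$ for the trial.
2. Elements of block $k+j$ draw from $p_{k+j-1,i}$, and their values of $\Phi$ are pooled. For every $j'\le j$, each element of block $k+j'$ computes the rounded value of $\log\big(p_{k+j'-1,i}(y_i)/p_{k,i}(y_i)\big)$. These values are summed block by block.

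The shared noise then decides acceptance, and the first accepted trial is adopted. Each element can recompute its adopted output from its noise, its input and the pooled values. Unused layers are idle, and undefined cases receive fixed default values.

In units of $\zeta/n$, the log-ratio sums are integers of $O(\log(ns/\varepsilon))$ bits, so they can be pooled in a cyclic group. The numbers of trials, blocks and buckets are polynomial in $s$, $\log n$ and $1/\varepsilon$. This gives the stated width. The depth is $R(2+2L_0)$, which is within the stated bound.

**Step 5: error.** Compare the result of an implemented epoch with that of an ideal epoch. In total variation:

- replacing $\mu$ by $\kappa$ costs at most $2\gamma$, by (6);
- the event that some $\tau_i\le\theta_0$ costs at most $\gamma$;
- failure of leave-one-out pooling costs at most $\gamma$;
- by Proposition 9(i), each attempt costs at most $2\zeta$ for rounding and $\zeta$ for the rejection of all trials, for a total of $3\gamma$.

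The sum is less than $8\gamma$. Ideal epochs only reach assignments of positive probability, so the comparison applies to all $R$ epochs in turn and costs at most $\varepsilon/2$. By Step 2, the ideal epochs can be realized as revealing a single exact sample from $P(\cdot\mid\mathbf x)$. By Step 3, they reveal all of it except with probability $2^{-R}\le\varepsilon/2$. ∎

### A.5 Proof of Theorem 4

Each input will be a list of sign vectors. The network selects $\ell$ elements and draws one vector from each of their lists, so that every two of the vectors are unusually correlated. We show that a pooling layer can make progress on only one of these vectors. Notation in this subsection is independent of Section A.4.

**Step 1: parameters.** For a sufficiently large absolute constant $C_0$, put

$$j=\lceil C_0\log(nB)\rceil,\qquad D=48j,\qquad R=(D\ell)^4 .$$

Write $v\in\{\pm1\}^{\ell R}$ as $\ell$ blocks $v^1,\dots,v^\ell$ of length $R$. Let $\psi(v)\in\{\pm1\}^V$ list the multilinear monomials of degree at most $2D\ell$, starting with the constant. Then $2^{2D\ell}\le V\le(\ell R+1)^{2D\ell}$. Let $m=4000nV^3$, and let $r$ be the least even integer with $e^r\ge e^2m$. Thus

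$$4\ell\le r=O(D\ell\log(D\ell)),\qquad R\ge8jr^2, \tag{7}$$

where the last inequality holds once $C_0$ is large.

Choose $\mathcal C\subseteq\{\pm1\}^{\ell R}$ so that any $Dr$ coordinates of a uniform element are independent fair signs, and $N=|\mathcal C|$ satisfies $2^{Dr}\le N\le(2\ell R)^{Dr}$. The standard construction provides this. Take a field of characteristic two with order in $[\ell R,2\ell R)$, evaluate the polynomials of degree below $Dr$ at $\ell R$ distinct points, and apply a nontrivial additive character. Set $\mathcal X=\mathcal C^m$, and write an input element as a list $x=(x(1),\dots,x(m))$.

**Step 2: a distribution on each list.** Let $\Gamma_x=m^{-1}\sum_a\psi(x(a))\psi(x(a))^\top$. Call $x$ *regular* if $\|\Gamma_x-I\|_F\le1/(2\sqrt V)$. For uniform $x$, each off-diagonal entry has mean $0$ and variance $1/m$, because $Dr\ge4D\ell$. So $x$ is irregular with probability at most $4V^3/m=1/(1000n)$.

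For regular $x$, set $w_a=\psi(x(a))^\top\Gamma_x^{-1}e_1$. Then $|w_a-1|\le\sqrt V\,\|\Gamma_x^{-1}e_1-e_1\|\le1$, and $m^{-1}\sum_aw_a\psi(x(a))=e_1$. Hence

$$\nu_x=\frac1m\sum_aw_a\,\delta_{x(a)}$$

is a probability measure supported on the list. It integrates every polynomial of degree at most $2D\ell$ exactly as the uniform measure on the cube does. For irregular $x$, let $\nu_x$ be uniform on $\mathcal C$, which has the same integration property.

**Step 3: the network.** Let $\omega_k$ be the $k$th moment of a sum of $R$ independent fair signs. It counts the words in $[R]^k$ in which every letter occurs an even number of times. Counting pairings gives $\omega_{2k}\le(2kR)^k$ and $\omega_{2D}\ge D!\,(R/2)^D\ge(DR/(2e))^D$. For $b,b'\in\{\pm1\}^R$, define

$$\Lambda(b,b')=\langle b,b'\rangle^{2D}/\omega_{2D}.$$

Its uniform average in either argument is $1$.

An output is either a null symbol or a pair $(c,v)$, with a *colour* $c\in[\ell]$ and $v\in\mathcal C$. The state $h$ is the set of pairs output so far. At step $t$, the network chooses each unused colour with probability $1/(n-t+1)$, and outputs null otherwise. This assigns the colours to a uniformly random ordered set of $\ell$ positions. Having chosen $c$, it draws $v$ with probability

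$$\nu_{x_t}(v)\prod_{(c',w)\in h}\Lambda(v^{c'},w^c). \tag{8}$$

The factors in the product involve disjoint blocks of $v$ and have total degree at most $2D\ell$. By Step 2, (8) sums to exactly $1$. The rules at unreachable states are arbitrary.

If each colour occurs once in $\mathbf y$, then

$$P(\mathbf y\mid\mathbf x)=\frac{(n-\ell)!}{n!}\prod_i\nu_{x_i}(v_i)\prod_{i<i'}\Lambda\big(v_i^{c_{i'}},v_{i'}^{c_i}\big), \tag{9}$$

with products over the coloured elements. Otherwise the probability is zero. So $P$ satisfies (1). The network is causal and has at most $(N+1)^\ell$ states, whence

$$s=O(\ell Dr\log(\ell R))=O\big(\ell^2D^2\log^2(D\ell)\big)=O\big(\ell^2\log^4(nB)\big).$$

**Step 4: linked vectors.** Call $v,w$ *linked* if $\langle v^c,w^{c'}\rangle^2\ge DR/12$ for some $c,c'$. Let $\mathcal E$ be the event that $\ell$ distinct elements output vectors from their own lists, and that these vectors are pairwise linked.

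Fix the colouring in (9), and sum out all but two of the vectors, one at a time. The remaining pair has law $\nu_{x_i}(v_i)\,\nu_{x_{i'}}(v_{i'})\,\Lambda(v_i^{c_{i'}},v_{i'}^{c_i})$. It is unlinked with probability at most $(DR/12)^D/\omega_{2D}\le2^{-D}$. For uniform inputs, this and Step 2 give

$$\Pr\nolimits_P(\mathcal E)\ge1-0.001-\ell^22^{-D}\ge0.998 . \tag{10}$$

In contrast, vectors chosen independently from diffuse distributions are rarely linked. We prove this with the usual level-$k$ argument, which is used for communication lower bounds in [9]. It rests on the hypercontractive inequality [3; 14, Thm. 9.21]: a polynomial $f$ of degree at most $k$ in independent fair signs satisfies $\|f\|_r\le(r-1)^{k/2}\|f\|_2$ for $r\ge2$.

**Proposition 10.** *Let $\alpha,\alpha'$ be nonnegative measures on $\mathcal C$, each with total mass at most $q$, where $q\ge1$, and with point masses at most $e^r/N$. Then the linked pairs have $(\alpha\times\alpha')$-measure at most $10\ell^2q^22^{-j}$.*

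*Proof.* Fix $c,c'$. For $S\subseteq[R]$, let $\chi_S$ be the corresponding monomial. Put $\hat\alpha(S)=\sum_v\alpha(v)\chi_S(v^c)$, and define $\hat\alpha'$ in the same way using $c'$. For $k\le2j$, set $f(v)=\sum_{|S|=k}\hat\alpha(S)\chi_S(v^c)$ and $W=\sum_{|S|=k}\hat\alpha(S)^2$. Since $f^r$ has degree at most $Dr$, its averages on $\mathcal C$ and on the cube agree. Hölder's inequality and hypercontractivity give

$$W=\sum_v\alpha(v)f(v)\le q\Big(\sum_v\alpha(v)f(v)^r\Big)^{1/r}\le eq\,r^{k/2}\sqrt W .$$

Thus $W\le e^2q^2r^k$, and likewise for $\alpha'$.

Expand $\langle b,b'\rangle^{2j}=\sum_Sn_S\,\chi_S(b)\chi_S(b')$. Here $n_S$ counts the words in $[R]^{2j}$ whose letters of odd multiplicity form $S$. It vanishes unless $k=|S|$ is even and at most $2j$. Deleting the first occurrence of each letter of $S$ shows that

$$n_S\le(2j)^k\omega_{2j-k}\le(2j)^k(2jR)^{j-k/2}.$$

By the Cauchy–Schwarz inequality and (7),

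$$\sum_{v,w}\alpha(v)\alpha'(w)\langle v^c,w^{c'}\rangle^{2j}\le e^2q^2(2jR)^j\sum_{k\text{ even}}\Big(\frac{2jr^2}R\Big)^{k/2}\le10q^2(2jR)^j .$$

Apply Markov's inequality with $DR/12=4jR$, and sum over $c,c'$. ∎

**Step 5: one vector per layer.** Take a pooling network of width $B$ and depth $L\le\ell-2$, and fix all its noise variables. Let $T_t$ record all the individual summands in its first $t$ layers. Then $H(T_t)\le n^2B$.

Each value of $T_t$ corresponds to a product set of inputs, so the $X_i$ are independent given $T_t$. The $i$th factor of that set is determined by $T_{t-1}$ and by the summand of element $i$ in layer $t$. The same is therefore true of the posterior

$$\xi^t_{i,a}(v)=\Pr\big(X_i(a)=v\mid T_t\big).$$

Call the index $a$ of element $i$ *heavy at time $t$* if $\xi^t_{i,a}(X_i(a))>e^2/N$. Tracking items of large posterior probability is a device familiar from key-agreement lower bounds [2]. No index is heavy at time $0$.

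For $u\ge0$ we have $u\log u-u+1\ge u\,\mathbf 1\{u>e^2\}$. Apply this with $u=N\xi^t_{i,a}(v)$, and average over uniform $v$ and over $T_t$. It follows that $a$ is heavy at time $t$ with probability at most $I(X_i(a);T_t)$. Since the entries of $X_i$ are independent,

$$\mathbb E\,\#\{a\text{ heavy at time }t\}\le I(X_i;T_t)\le n^2B . \tag{11}$$

For $1\le t\le L$, let $A_i^t$ be the set of indices of element $i$ that first become heavy at time $t$. If element $i$ outputs a vector from its list, let $a$ be the first index at which that vector occurs. Set $A_i^{L+1}=\{a\}$ if this index never becomes heavy, and $A_i^{L+1}=\emptyset$ in all other cases.

Each $A_i^t$ is a function of $(X_i,T_{t-1})$, and none of its members is heavy at time $t-1$. So the measures

$$\alpha_i^t(v)=\mathbb E\big[\#\{a\in A_i^t:X_i(a)=v\}\ \big|\ T_{t-1}\big]$$

have point masses at most $e^2m/N\le e^r/N$. Their expected total masses are at most $n^2B$, by (11) and $|A_i^{L+1}|\le1$. Put $q=1000n^4B$. There are at most $n^2$ pairs $(i,t)$, so the probability that any of these total masses exceeds $q$ is at most $0.001$.

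Fix $t$ and $i\ne i'$. By conditional independence, the expected number of linked pairs of vectors indexed by $A_i^t\times A_{i'}^t$, given $T_{t-1}$, is the $(\alpha_i^t\times\alpha_{i'}^t)$-measure of the linked pairs. Proposition 10 bounds it whenever both total masses are at most $q$.

On $\mathcal E$, each of the $\ell$ output vectors has an index in one of $A_i^1,\dots,A_i^{L+1}$. Since $\ell\ge L+2$, two of them have the same $t$, and they form a linked pair of this kind. A union bound over $(i,i',t)$, followed by averaging over the noise, gives

$$\Pr\nolimits_Q(\mathcal E)\le0.001+10n^3\ell^2q^22^{-j}\le0.002 \tag{12}$$

for $C_0$ large. The theorem follows from (10) and (12). ∎

*Proof of Proposition 5.* The state $h_n$ is the set of coloured outputs, so its conditional law is invariant by (9). Given any candidate for $h_n$, let each element output the pair of least colour whose vector occurs in its list, or null if there is none. Applied to $f(\eta,Z_1,\dots,Z_L)$, this rule yields a pooling network of the same depth and width, so (12) holds.

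Applied to the true $h_n$, the rule recovers $\mathbf Y_n$ whenever the lists are regular and pairwise disjoint. Disjointness fails with probability at most $(nm)^2/N\le e^{4r}2^{-Dr}\le0.001$. As in (10), $\mathcal E$ then has probability at least $0.997$. For each input, applying the same rule to two distributions cannot increase their total variation distance. The expected distance is therefore at least $0.997-0.002\ge0.99$. ∎
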